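# Lifetime Analysis of Adaptive Filters With Polynomial Error Nonlinearities

Claude

*Autonomous unpublished manuscript*

***Abstract*—The analysis of Al-Naffouri and Sayed gives two positive roots for the excess mean-square error of the least-mean fourth filter, and the larger one is discarded. We ask how long the smaller root describes the filter. We assume independent Gaussian regressors with bounded eigenvalue spread, symmetric noise with Gaussian or lighter tails, and an odd polynomial nonlinearity of degree $q\ge3$ with nonnegative coefficients that meets a convexity condition. As the length $M$ grows with $\mu\,\mathrm{Tr}(R)$ fixed, a filter that settles at the smaller root diverges after $\exp\{(\Lambda+o(1))M^{1/q}\}$ iterations. We determine $\Lambda$ exactly, as the least cost of a cascade of outliers. For white regressors, the cascade runs from the smaller root to the larger. A nonwhite limiting spectrum leaves both roots unchanged but strictly lowers $\Lambda$. For small step sizes, Gaussian-tailed noise, and a start near the solution, we find the order of the log-lifetime for every length and covariance matrix. Independence is essential: on a tapped delay line with correlated adjacent samples and Gaussian noise, the error of a long filter exceeds $e^M$ within $O(\log M)$ iterations.**

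***Index Terms*—Adaptive filter, divergence, energy conservation, error nonlinearity, large deviations, least-mean fourth algorithm.**

## I. INTRODUCTION

Superlinear error functions, as in the least-mean fourth (LMF) and least-mean mixed-norm (LMMN) algorithms, speed up adaptation but expose the filter to divergence. Al-Naffouri and Sayed [1] characterized the excess mean-square error (EMSE) of such filters by

$$\zeta=\phi(\zeta),\qquad \phi(\zeta)\triangleq\frac{\mu}{2}\,\mathrm{Tr}(R)\,\frac{h_U(\zeta)}{h_G(\zeta)}\tag{1}$$

with $h_G$ and $h_U$ as in Section II. For LMF in Gaussian noise, they obtained two positive roots $\zeta_-<\zeta_+$ [1, eq. (36)] and kept the smaller on the evidence of simulations. How long does the filter remain at $\zeta_-$, and does the discarded root control that time? Several lines of work bear on this question.

a) *Linearization* (e.g., [2], [3]). These analyses describe the filter near $\zeta_-$ and do not see the second root.

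b) *Deterministic mean-square models* (e.g., [1], [4], [5]). The rule of keeping the smaller root recurs in [5]. For white Gaussian input, Hubscher, Bermudez, and Nascimento [4] found the initial conditions from which such a model of LMF converges. The role of an unstable equilibrium as a limit on initialization is therefore known. In these models, however, a filter that has converged stays converged.

c) *Probability of divergence.* The closest work is that of Nascimento and Bermudez [6]. They showed that, with unbounded regressors, LMF can diverge at any step size, and they approximated the probability of this event. Rare errors cause a similar runaway in Euler schemes [7]. We know of no asymptotic formula for the time at which the filter diverges.

d) *High-dimensional limits* (e.g., [8], [9]). Volterra and differential equations describe stochastic gradient methods over horizons proportional to $M$. We use a description of this type, but need it over stretched-exponential horizons.

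e) *Heavy-tailed large deviations.* With additive stretched-exponential noise, large excursions and exits are typically caused by one jump [10], [11]. Sample-path results appear in [12], and exits by several clipped jumps in [13]. We borrow from this literature the separation of large and small increments. In our problem, several jumps arise because each outlier makes the next one more likely.

### A. Approach of This Paper

We apply the weighted-energy relation of [1] along sample paths. Ordinary iterations are averaged, and outliers are kept as explicit terms. The results are as follows.

1) Theorem 1 gives the exact lifetime exponent of a long filter. It assumes independent Gaussian regressors with bounded eigenvalue spread, noise with Gaussian or lighter tails, a nondecreasing convex $\phi$, and a start from which the model of [1] converges to $\zeta_-$. Corollary 1 shows that white regressors maximize the exponent.

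2) Theorem 2 treats small step sizes for independent Gaussian regressors of any length and covariance. It assumes Gaussian-tailed noise and a start near the solution. The lifetime is then governed by $\mathrm{Tr}(R^2)$ and the largest eigenvalue of $R$, whereas (1) involves only $\mathrm{Tr}(R)$.

3) Theorem 3 bounds the survival probability for arbitrary regressors in Gaussian noise. It shows that Theorem 1 does not extend to correlated delay lines.

### B. Notation

Data are real, regressors are row vectors, and $\|w\|_\Sigma^2=w^T\Sigma w$. For a matrix, $\|\cdot\|$ is the spectral norm. We write $(K*y)(t)=\int_0^tK(t-s)y(s)\,ds$. Limits refer to a sequence of filters with a fixed nonlinearity and noise distribution, and "whp" means with probability tending to one. The constants $c,C>0$ may change from line to line.

## II. ADAPTIVE ALGORITHMS WITH POLYNOMIAL NONLINEARITY

Given $d(i)=u_iw^o+v(i)$ and a deterministic $w_0$, consider

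$$w_{i+1}=w_i+\mu u_i^Tf[e(i)],\qquad e(i)=d(i)-u_iw_i .$$

We use the following assumptions.

**AF:** $f$ is an odd monic polynomial of degree $q\ge3$ with nonnegative coefficients.

**AN:** The noise is iid, symmetric, not identically zero, and independent of the regressors. The limit

$$\gamma=\lim_{t\to\infty}\frac{t^2}{-2\log\Pr(|v|>t)}$$

exists and is finite.

**AI:** The regressors are iid $\mathcal N(0,R)$ with $R>0$.

A positive leading coefficient of $f$ can be absorbed into $\mu$. Gaussian noise has $\gamma=\sigma_v^2$, and bounded noise has $\gamma=0$. With $g$ standard normal and independent of $v$, the functions in (1) are

$$h_G(\zeta)=Ef'(\sqrt\zeta\,g+v),\qquad h_U(\zeta)=Ef^2(\sqrt\zeta\,g+v).$$

Both are polynomials in $\zeta$ with nonnegative coefficients, and both are positive at zero.

### A. Error Measures

Let $\tilde w_i=w^o-w_i$ and $z_i=\|\tilde w_i\|_R^2$. Write $a_i=R^{1/2}\tilde w_i$ and $u_i=\xi_i^TR^{1/2}$, with $\xi_i$ standard normal. Then $z_i=\|a_i\|^2$ and

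$$a_{i+1}=a_i-\mu R\xi_if[e(i)],\qquad e(i)=\sqrt{z_i}\,g_i+v(i).\tag{2}$$

Here $g_i$ is the component of $\xi_i$ along $a_i$, or along a fixed direction if $a_i=0$. The pairs $(g_i,v(i))$ are iid.

The *lifetime* is the time at which permanent divergence begins:

$$T=\min\{i:\ z_{i+j}\ge2^j\text{ for all }j\ge0\}.$$

We also use $T_Z=\min\{i:z_i>Z\}$. For $Z\ge1$, we have $T\ge T_Z-\log_2Z-1$. The relevant scales are

$$\nu=\mu\,\mathrm{Tr}(R),\quad N=[\mu^2\mathrm{Tr}(R^2)]^{-1/q},\quad N_1=(\mu\|R\|)^{-2/(q+1)},\quad S=\min(N,N_1).$$

### B. Pathwise Weighted-Energy Relation

Introduce the clock $t_i=2\mu\sum_{j<i}h_G(z_j)$, and set $z(t)=z_i$ on $[t_i,t_{i+1})$. Define

$$F(t)=\|\tilde w_0\|^2_{Re^{-tR}},\qquad K(t)=\frac{\mathrm{Tr}(R^2e^{-tR})}{\mathrm{Tr}(R)},\qquad k(t)=\frac{K(t)}{K(0)} .$$

The kernel $K$ is decreasing and has unit integral. In this clock, the continuous-time form of the state-space model of [1, Th. 2] is

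$$\zeta=F+K*\phi(\zeta).\tag{3}$$

Given $\delta>0$, call iteration $i$ an *outlier* if $g_i^2+v^2(i)>\delta S$. Its *kick* has size

$$J_i=\mu^2\mathrm{Tr}(R^2)\,e^{2q}(i)=[e^2(i)/N]^q$$

and is placed at time $t_{i+1}$. Let $L=\lceil e^{\sqrt S}\rceil$. For $t\in[t_n,t_{n+1})$, let $\mathcal O(t)$ be the set of outliers among $n-L,\dots,n-1$.

**Lemma 1 (Energy Relation With Outliers):** Assume AF, AN, and AI, with $\nu$ bounded and $S\to\infty$. Fix $Z,D\ge1$ and $\eta>0$, and let $n^*=\min(T_Z,\lfloor e^{DS}\rfloor)$. For every sufficiently small $\delta$, there are constants $m,C_1$ such that the following hold with probability at least $1-e^{-DS}$, for large $S$ and uniformly over $z_0\le Z$.

i) Before iteration $e^{DS}$, any $L^2$ consecutive iterations contain at most $m$ outliers. Moreover, $J_i\le C_1$ for $i<n^*$.

ii) For $t\le t_{n^*}$,

$$\Big|z(t)-F(t)-[K*\phi(z)](t)-\sum_{i\in\mathcal O(t)}J_i\,k(t-t_{i+1})\Big|\le\eta\tag{4}$$

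provided that either $N/N_1\to0$ or no kick has occurred by time $t$.

The next result describes the last stage of divergence. Both lemmas are proved in the Appendix.

**Lemma 2 (Runaway):** Assume AF, AN, and AI, with $\nu$ bounded and $S\to\infty$. The following hold uniformly over the starting state, with $C$ independent of $Z$.

i) From $z\ge Z\ge1$, the level $S^8$ is reached within $C\log S$ iterations with probability at least $S^{-C}e^{-CS/\sqrt Z}$.

ii) From $z\ge S^8$, whp $z$ at least quadruples at every subsequent iteration.

iii) If $\gamma>0$ and $z<1$, the next value is at least one with probability at least $e^{-CS}$.

## III. DYNAMICAL BEHAVIOR AFTER AN OUTLIER

We now specialize to long filters.

**AL:** $M\to\infty$, $\mathrm{Tr}(R)=M$, and $\mu=\nu/M$ with $\nu$ fixed. The eigenvalues of $R$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to $\rho$.

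**AC:** $\phi$ is nondecreasing and convex on $[0,\infty)$ and has two fixed points $\zeta_-<\zeta_+$.

Put $m_2=\int\lambda^2d\rho$. Under AL, $N\sim[M/(\nu^2m_2)]^{1/q}$ and $N/N_1\to0$. The kernels converge uniformly and in $L^1$ to

$$K(t)=\int\lambda^2e^{-\lambda t}d\rho,\qquad k=K/m_2 .$$

Hence (4) also holds with these limits, which we use whenever AL is in force. Let $\bar K(t)=\int_t^\infty K$.

### A. The Critical Kick

Set $\psi(x)=\phi(\zeta_-+x)-\zeta_-$ and $x_+=\zeta_+-\zeta_-$. Since $\phi$ is rational and superlinear, AC makes it strictly convex. Thus $\psi(x)<x$ exactly on $(0,x_+)$, and $\psi'(0)<1<\psi'(x_+)$.

When the model is at equilibrium and receives a kick $J\ge0$, its response solves

$$X_J=Jk+K*\psi(X_J).\tag{5}$$

Define the *critical kick*

$$J_c=\sup\{J:\ X_J\text{ exists and is bounded on }[0,\infty)\}.$$

We repeatedly use *comparison*: if $x\le G+K*\psi(x)$ and $y\ge G+K*\psi(y)$ are locally bounded, then $x\le y$. This follows from Gronwall's inequality for $(x-y)^+$, because $\psi$ is nondecreasing and locally Lipschitz. In particular, $X_J\ge0$.

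*1) Bounds on $J_c$:* Chebyshev's association inequality for the probability measure $\lambda\,d\rho$ gives $k\le\bar K$. The constant $x_+$ is therefore a supersolution of (5) for $J=x_+$. Thus $X_{x_+}$ is bounded and $J_c\ge x_+$.

Conversely, let $X_J$ be bounded. Convexity gives

$$X_J-x_+\ge Jk-x_+\bar K+\psi'(x_+)\,K*(X_J-x_+).$$

Take Laplace transforms at the point $\omega>0$ where $\psi'(x_+)\hat K(\omega)=1$. The terms in $X_J-x_+$ cancel, leaving

$$J\le m_2x_+\,\frac{\int\lambda(\lambda+\omega)^{-1}d\rho}{\int\lambda^2(\lambda+\omega)^{-1}d\rho}.$$

Both $\lambda$ and $\lambda/(\lambda+\omega)$ are increasing, and $\int\lambda\,d\rho=1$. The ratio is therefore at most one, with equality only if $\rho$ is a point mass.

*2) Shape of the Response:* Let $X=X_J$ and $t_0=\inf\{t:X'(t)>0\}$. If $t_0$ is finite, differentiating (5) gives, for $t\ge t_0$,

$$X'(t)=K(t)Q(t)+\int_{t_0}^tK(t-s)\psi'(X(s))X'(s)\,ds\tag{6}$$

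where

$$Q(t)=\frac{J}{m_2}\frac{K'(t)}{K(t)}+\psi(J)+\int_0^{t_0}\frac{K(t-s)}{K(t)}\psi'(X(s))X'(s)\,ds .$$

As a mixture of exponentials, $K$ is log-convex. Hence $K'/K$ is nondecreasing and $K(t-s)/K(t)$ is nonincreasing in $t$. Since $X'\le0$ before $t_0$, the function $Q$ is nondecreasing. Also $K(t_0)Q(t_0)=X'(t_0)\ge0$. Equation (6) thus has a nonnegative input and kernel, so $X'\ge0$ after $t_0$.

It follows that a bounded response converges, necessarily to $0$ or $x_+$, and never exceeds $\max(J,x_+)$.

Now let $0<J<J_c$. Choose $J'>J$ with $J'\ge x_+$ and $X_{J'}$ bounded. Convexity and comparison give $X_J\le(J/J')X_{J'}\le J$. Moreover, $\ell=\limsup X_J$ satisfies $\ell<x_+$ and, by (5), $\ell\le\psi(\ell)$. Hence $\ell=0$. We have proved the following.

**Lemma 3 (Critical Kick):** Under AL and AC, $x_+\le J_c\le m_2x_+$. The second inequality is strict unless $\rho$ is a point mass. For $0<J<J_c$, we have $0\le X_J\le J$ and $X_J(t)\to0$.

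### B. The Cost of a Cascade

By (2), a kick of size $d$ from level $z$ has probability roughly $\exp\{-Nd^{1/q}/[2(\gamma+z)]\}$. This motivates the definition

$$W(x,y)=\inf\sum_{j=1}^n\frac{(s_j-s_{j-1})^{1/q}}{2s_{j-1}}\tag{7}$$

where the infimum is over all finite chains $0<x=s_0<\dots<s_n=y$.

Truncating a chain shows that $W$ is nondecreasing in $y$, and appending a step shows that it is continuous in $y$. It is homogeneous of degree $-p$, where $p=1-1/q$, and so it is jointly continuous. Let

$$\Theta_q=\min_{r>1}\frac{(r-1)^{1/q}}{2(1-r^{-p})}$$

with minimizer $r_q$. Each term of (7) is at least $\Theta_q(s_{j-1}^{-p}-s_j^{-p})$, with equality when $s_j/s_{j-1}=r_q$. Summation gives a lower bound on $W$, and a truncated geometric chain gives an upper bound.

**Lemma 4 (Cascade Cost):** For $0<x<y$,

$$\Theta_q(x^{-p}-y^{-p})\le W(x,y)\le\Theta_qx^{-p}.\tag{8}$$

The first inequality is an equality when $y/x$ is an integer power of $r_q$.

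For $q=3$, differentiation gives $r_3=t^3$, where $t>1$ solves $t^4+t^3=2(t^2+t+1)$. Numerically, $r_3\approx3.93$ and $\Theta_3\approx1.1955$.

## IV. LIFETIME ANALYSIS

In Sections IV-A and IV-B, we assume AF, AN, AI, AL, AC, and the following condition on the start.

**AS:** $F$ converges pointwise, and the solution of the limiting model (3) tends to $\zeta_-$.

For $R=I$, the model is $\zeta'=\phi(\zeta)-\zeta$, so AS holds for any fixed $z_0<\zeta_+$. It also holds for every spectrum when $\tilde w_0=0$. Indeed, in that case $\zeta\le\zeta_-$ by comparison, and $\ell=\liminf\zeta$ satisfies $\ell\ge\phi(\ell)$.

Write $s_-=\gamma+\zeta_-$ and $x(t)=z(t)-\zeta_-$.

### A. Lower Bound

Fix $0<J<J'<J_c$ and let $X=X_{J'}$. Extend $X$ and $k$ by zero to negative times. Let $x_0=x_+/2$. Choose $\alpha\in(0,1-J/J')$ so small that $\epsilon=\alpha x_0$ satisfies $\psi'(2\epsilon)\le1$, and set

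$$3\eta=\alpha[x_0-\psi(x_0)],\qquad \Lambda''=W(s_-+2\epsilon,\ s_-+2\epsilon+J).$$

Fix $0<\Lambda'<\Lambda''$. Apply Lemma 1 with $D>\Lambda'$ and with $Z$ larger than both $\zeta_-+\epsilon+J$ and the supremum of the solution in AS. We show that $T_Z>\lfloor e^{\Lambda'N}\rfloor$ whp. The argument runs up to the smaller of these two times.

*1) Clusters Have Limited Cost:* Group the outliers into *clusters*, starting a new cluster after each gap of more than $L$ iterations. By Lemma 1, each cluster has at most $m$ members and spans fewer than $L^2$ iterations.

Let $\chi_i=\frac12[g_i^2+v^2(i)/(\gamma+\epsilon)]$. These variables are iid, and $Ee^{\theta\chi_i}<\infty$ for $\theta<1$. The Cauchy–Schwarz inequality in (2) gives

$$\chi_i\ge\frac{e^2(i)}{2(\gamma+\epsilon+z_i)}=\frac{NJ_i^{1/q}}{2(\gamma+\epsilon+z_i)}.\tag{9}$$

At most $me^{\Lambda'N}L^{2m}$ index sets could form a cluster. For each of them,

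$$\Pr\Big(\sum\chi_i\ge\Lambda''N\Big)\le C^me^{-\theta\Lambda''N}.$$

Choose $\theta<1$ with $\theta\Lambda''>\Lambda'$. Then whp every cluster satisfies

$$\sum\chi_i<\Lambda''N.\tag{10}$$

*2) Small Clusters Are Absorbed:* Choose $H$ so large that $X\le\eta$ on $[H,\infty)$ and, for all large $M$,

$$F(H)+\phi(Z)\bar K(H)+mC_1k(H)\le\eta .$$

Call $t^*\ge H$ *calm* if $[t^*-H,t^*]$ contains no kick and $x\le\epsilon+\eta$ there.

Some fixed time is calm whp, with $z<Z$ until then. Indeed, a bounded clock interval contains $O(M)$ iterations and hence whp no outlier. On such an interval, Gronwall's inequality and Lemma 1, applied with an arbitrarily small tolerance, show that $z$ converges uniformly in probability to the solution in AS.

Suppose that $t^*$ is calm. Relabel the subsequent kicks as $J_1,J_2,\dots$, at times $\tau_1,\tau_2,\dots$. By the choice of $H$, the term $F$ and everything before $t^*-H$ contribute at most $\eta$ to (4). Also, $\psi(\epsilon+\eta)\le\psi(\epsilon)+\eta$. Thus, for $t\ge t^*$,

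$$x(t)\le3\eta+\sum_jJ_jk(t-\tau_j)+\psi(\epsilon)\bar K(t-t^*)+\int_{t^*}^tK(t-s)\psi(x(s))\,ds.\tag{11}$$

Consider

$$y(t)=\alpha x_0+\sum_j\frac{J_j}{J'}X(t-\tau_j).$$

As long as the kicks received total at most $J$, the weights $\alpha$ and $J_j/J'$ sum to at most one. Convexity and $\psi(0)=0$ then give

$$\psi(y(t))\le\alpha\psi(x_0)+\sum_j\frac{J_j}{J'}\psi(X(t-\tau_j)).$$

Convolve with $K$ over the whole past, and use (5) and $y=\epsilon$ before $t^*$. The result is that $y$ satisfies the reverse of (11). Comparison and Lemma 3 yield

$$x(t)\le y(t)\le\epsilon+\sum_{\tau_j\le t}J_j .\tag{12}$$

If the whole cluster totals at most $J$, then $y\le\epsilon+\eta$ once time $H$ has passed since its last kick. The time $2H$ after that kick is therefore calm. It precedes the next cluster, because $L$ iterations take clock time at least $cL/M\to\infty$.

*3) Every Cluster Is Small:* Otherwise, consider the first cluster whose partial sums $P_j=J_1+\dots+J_j$ exceed $J$, and let this first happen at $j=n$. By (9) and (12), that cluster has

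$$\sum\chi_i\ge N\sum_{j=1}^n\frac{(P_j-P_{j-1})^{1/q}}{2(s_-+2\epsilon+P_{j-1})}\ge N\Lambda''$$

which contradicts (10). Hence $z<Z$ throughout, as claimed. Letting $J\uparrow J_c$ and $\epsilon\downarrow0$ shows that, in probability,

$$\log T\ge N\,[W(s_-,s_-+J_c)-o(1)].\tag{13}$$

### B. Upper Bound

Fix $J>J_c$, a large $Z$, and a chain $s_-=s_0<\dots<s_n=s_-+J$ with increments $d_j$. For small $\epsilon>0$, put

$$z_j^\circ=(s_{j-1}-\gamma-3\epsilon)^+,\qquad y_j=\sqrt N\,d_j^{1/(2q)} .$$

Start from any state with $z\le Z$ and reset the clock. An *attempt* consists of $M^2$ iterations, then $n$ designated iterations, and then $M^2$ more. Let $\mathcal A$ be the event that, for every $j$, the $j$th designated iteration has

$$g\ge\frac{\sqrt{z_j^\circ}\,y_j}{\gamma+z_j^\circ},\qquad v\ge\frac{\gamma\,y_j}{\gamma+z_j^\circ}.$$

Independence and AN give

$$\log\Pr(\mathcal A)=-(1+o(1))\,N\sum_j\frac{d_j^{1/q}}{2(\gamma+z_j^\circ)}.\tag{14}$$

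On $\mathcal A$, the designated iterations are outliers if $\delta$ is small. If $z\ge z_j^\circ$ at the $j$th of them, then $e\ge y_j$, so its kick is at least $d_j$.

Apply Lemma 1 with $D$ larger than the sum in (14) and with a small $\eta\le\epsilon$. Its event, intersected with $\mathcal A$, still has the probability (14). We claim that $z$ exceeds $Z$ during the attempt on this intersection. Suppose that it does not.

*1) Before the Cascade:* Dropping nonnegative terms in (4) gives $z\ge-\eta+K*\phi(z)$. Extend $\phi$ by $\phi(0)$ to negative arguments, and let $y=-\eta+K*\phi(y)$. This solution lies in $[-\eta,\zeta_-]$, and $\ell=\liminf y$ satisfies $\phi(\ell)-\ell\le\eta$. For small $\eta$, this forces $\ell>\zeta_--\epsilon$. By comparison, $x\ge-\epsilon$, and hence $\psi(x)\ge-\epsilon$, after a fixed clock time.

*2) During the Cascade:* The first $M^2$ iterations take clock time tending to infinity, whereas the designated ones take time $o(1)$. So (4) shows that $x$ is at least $-3\epsilon$ plus the sum of the designated kicks received so far. By induction on $j$, we have $z\ge z_j^\circ$ at the $j$th designated iteration, and its kick is at least $d_j$.

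*3) After the Cascade:* Measuring time from the last designated kick, we obtain

$$x\ge-3\epsilon+Jk+K*\psi(x).$$

Since $J>J_c$, the response $X_J$ reaches $Z+1$ at a finite time. Until then, Gronwall's inequality gives $x\ge X_J-C\epsilon$, with $C$ independent of $\epsilon$ and $M$. For small $\epsilon$, this implies $z>Z$, a contradiction.

Now append Lemma 2 i). From every state, the level $S^8$ is reached within $O(M^2)$ iterations with probability at least

$$\exp\Big\{-N\Big[\sum_j\frac{d_j^{1/q}}{2(\gamma+z_j^\circ)}+\frac{C}{\sqrt Z}+o(1)\Big]\Big\}.$$

Repeat the attempts using the Markov property, and apply Lemma 2 ii) when $S^8$ is first reached. This shows that $(\log T)/N$ is at most the bracket, up to $o(1)$ in probability. Let $\epsilon\downarrow0$ and then $Z\to\infty$, optimize the chain, and let $J\downarrow J_c$. The resulting bound matches (13), which proves the main result.

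**Theorem 1 (Lifetime of a Long Filter):** Assume AF, AN, AI, AL, AC, and AS. Then, in probability,

$$\boxed{\ \frac{\log T}{M^{1/q}}\longrightarrow\Lambda(\rho)=\frac{W(\gamma+\zeta_-,\ \gamma+\zeta_-+J_c)}{(\nu^2m_2)^{1/q}}\ }$$

where $W$ is given by (7) and $J_c$ is the critical kick of (5). For white regressors, $J_c=\zeta_+-\zeta_-$, so the limit is

$$\Lambda_w=\nu^{-2/q}\,W(\gamma+\zeta_-,\ \gamma+\zeta_+).\tag{15}$$

To compare spectra, multiply the increments of a chain for (15) by $J_c/x_+\ge1$. No denominator in (7) decreases, so the cost grows by a factor of at most $(J_c/x_+)^{1/q}$. Lemma 3 and the monotonicity of $W$ now give the following.

**Corollary 1 (Effect of Color):** In the setting of Theorem 1, if $\rho$ is not a point mass, then

$$m_2^{-1/q}\Lambda_w\le\Lambda(\rho)<\Lambda_w .$$

Thus, filters with the same two roots in (1) can have lifetimes whose ratio is exponential in $M^{1/q}$.

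### C. Examples

Let $s=\zeta+\sigma_v^2$. In each example, two roots exist when $\nu$ is below a threshold.

*1) LMF Algorithm:* If $\kappa_4$ and $\kappa_6$ are the cumulants of the noise, then

$$\phi=\frac\nu6\Big(15s^2+15\kappa_4+\frac{\kappa_6}{s}\Big).$$

This is nondecreasing and convex when $-15\le\kappa_6/\sigma_v^6\le30$. The ratio equals $0$, $48/7$, and $16$ for Gaussian, uniform, and binary noise, respectively, so all three are covered.

*Gaussian Noise:* For $\nu\sigma_v^2<1/10$, formula (15) reads

$$\Lambda_w=\nu^{-2/3}W(s_-,s_+),\qquad s_\pm=\frac{1\pm\sqrt{1-10\nu\sigma_v^2}}{5\nu}.$$

A single outlier is optimal when $s_+\le3s_-$. To see this, normalize two consecutive steps as $1<1+b^3d<1+d$ with $d\le2$. Since

$$(1-b^3)^{1/3}\ge1-b^3\ge(1-b)(1+b^3d)$$

merging them does not increase the cost. Hence

$$\Lambda_w=\frac{(\zeta_+-\zeta_-)^{1/3}}{2\nu^{2/3}(\sigma_v^2+\zeta_-)}\qquad\text{for }\frac3{40}\le\nu\sigma_v^2<\frac1{10}.$$

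As $\nu\to0$, in contrast, (8) gives $\Lambda_w\sim\Theta_3(\nu\sigma_v^2)^{-2/3}$, and the single-outlier formula is too large by an unbounded factor. An asymptotically optimal cascade multiplies the mean-square error by about $3.93$ at each outlier.

*2) LMF Family and LMMN in Gaussian Noise:* For $f=e^q$, we have $\phi\propto s^{(q+1)/2}$. For $f=e^3+be$ with $b\ge0$, we have $\phi\propto s(3s+b)+6s^3/(3s+b)$. Both functions are increasing and convex.

### D. Small Step Sizes

We now drop AL, AC, and AS. Suppose instead that $\gamma>0$, $\nu\to0$, and $z_0\to0$. Then $S\to\infty$, and $F+K*\phi(z)=o(1)$ up to $T_Z$.

Apply Lemma 1 with $Z=D=1$ and $\eta=1/2$. Each iteration is an outlier with probability at most $Ce^{-c\delta S}$, so whp there is none before $e^{c'S}$ for a small $c'>0$. Then (4) keeps $z$ below one until that time. In the other direction, Lemma 2 iii) and i) lead from any state to $S^8$ within $C\log S$ iterations, with probability at least $e^{-CS}$. Repetition and Lemma 2 ii) give $\log T\le CS$ whp.

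If also $N/N_1\to0$, then (4) says that $z$ is within $\eta+o(1)$ of the sum of its kick terms. The outer inequality in (12) therefore holds directly, with $\zeta_-$ replaced by zero, $\eta<\epsilon<1$, any $J$, and $Z=J+1$. Steps 1) and 3) of Section IV-A give the lower bound $W(\gamma,\gamma+J)$ on $(\log T)/N$.

For the upper bound, use the event $\mathcal A$ for a chain from $\gamma$ to $\gamma+Z+1$, with no waiting periods. Over boundedly many iterations, $k=1-O(\mu\|R\|)$. The induction in step 2) of Section IV-B thus takes $z$ above $Z$, and Lemma 2 applies as before. By (8), both bounds tend to $\Theta_q\gamma^{-p}$ as $J,Z\to\infty$.

**Theorem 2 (Lifetime at Small Step Sizes):** Assume AF, AN, and AI with $\gamma>0$. Let $M$, $R$, and $\mu$ vary arbitrarily, subject to $\mu\,\mathrm{Tr}(R)\to0$ and $z_0\to0$. Then whp

$$c\min(N,N_1)\le\log T\le C\min(N,N_1)$$

where $c$ and $C$ depend only on $f$ and the noise distribution. If $N/N_1\to0$, then $(\log T)/N\to\Theta_q\gamma^{-(q-1)/q}$ in probability.

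For LMF in Gaussian noise with fixed $R$, the log-lifetime is thus of order $\mu^{-1/2}$. When $N/N_1\to0$, which for $R=I$ means $\mu M^2\to\infty$, the theorem gives

$$\log T\sim\frac{\Theta_3}{[\mu^2\sigma_v^4\,\mathrm{Tr}(R^2)]^{1/3}},\qquad\Theta_3\approx1.1955 .$$

### E. Dependent Regressors

Finally, drop AI and let the noise be Gaussian. Fix the regressors, and suppose that $\mu|u_ju_{j-1}^T|\ge\beta$ for some $\beta\in(0,1]$. The update gives

$$e(i+l)=v(i+l)+u_{i+l}\tilde w_i-\mu\sum_{j=0}^{l-1}u_{i+l}u_{i+j}^Tf[e(i+j)].$$

Fix every noise sample except $v(i)$. By induction, $e(i+l)$ is a polynomial in $v(i)$ of degree $d=q^l$. Its leading coefficient has magnitude at least $\beta^{d/(q-1)}$, whatever the value of $\tilde w_i$.

Pólya's theorem [14] states that, for a real monic polynomial $P$ of degree $d\ge1$, the set $\{x\in\mathbb R:|P(x)|\le2r^d\}$ has measure at most $4r$. Hence $|e(i+l)|\le B$ confines $v(i)$ to a set of measure at most $4B^{1/d}\beta^{-1/(q-1)}$. Among sets of a given measure, the centered interval has the largest Gaussian probability. Conditioning successively on blocks of $l+1$ iterations proves the following.

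**Theorem 3 (Survival Without Independence):** Assume AF, with iid zero-mean Gaussian noise independent of the regressors. Let $\beta\in(0,1]$, $B>0$, and $l,n\ge1$. Conditionally on any regressors with $\mu|u_ju_{j-1}^T|\ge\beta$ for $1\le j<n(l+1)$, and for any $w_0$,

$$\Pr\Big(\max_{i<n(l+1)}|e(i)|\le B\Big)\le\Big[\Pr\big(|v|\le2B^{1/q^l}\beta^{-1/(q-1)}\big)\Big]^n .$$

Consider a delay line $u_i=[u(i),\dots,u(i-M+1)]$ with a stationary ergodic input of unit power and $E[u(1)u(0)]\neq0$. Let $\mu=\nu/M$ with $\nu$ fixed. By the ergodic theorem, $\mu u_ju_{j-1}^T\to\nu E[u(1)u(0)]$ almost surely, uniformly for $1\le j\le M$. Taking $B=e^M$ and $l=\lceil\log_qM\rceil$ gives the next statement.

**Corollary 2 (Correlated Delay Line):** For this delay line, under the assumptions on $f$ and the noise in Theorem 3, the first time at which $|e(i)|>e^M$ is $O(\log M)$ in probability.

For LMF, the constant supplied by this bound is exponential in $1/\nu$. The corollary is therefore compatible with stable simulations at small step sizes.

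## V. CONCLUDING REMARKS

Under the assumptions of Theorem 1, the smaller root of (1) describes a metastable state. For white regressors, the larger root is the level that a cascade of outliers must reach, and (15) converts the two roots into the lifetime exponent. For colored regressors, the same role is played by the critical kick of the model of [1].

The results are asymptotic, and Theorems 1 and 2 concern only $\log T$. We have not determined the constant in Theorem 2 for fixed length. For delay lines, we have proved only an upper bound.

## APPENDIX

### A. Proof of Lemma 1

Replacing $(\mu,R,\tilde w)$ by $(1,\mu R,\tilde w/\sqrt\mu)$ and rescaling the clock, we may take $\mu=1$. Below, $c$ and $C$ do not depend on $D$, $\eta$, or $\delta$, whereas $C'$ may. Before $T_Z$, we have $c\le t_{i+1}-t_i\le C$.

*1) Sparsity:* Outliers occur independently, each with probability at most $Ce^{-c\delta S}$. The probability of $m+1$ outliers in some window of length $L^2$ is at most $e^{DS}(CL^2e^{-c\delta S})^{m+1}$. This is below $e^{-2DS}$ for a large fixed $m$.

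*2) Energy Identity:* Fix an integer $\bar t\le Ce^{DS}$ and let $\Sigma_i=e^{-(\bar t-t_i)R}$. All sums below run over the iterations with $i<n^*$ and $t_{i+1}\le\bar t$. This condition and $\Sigma_{i+1}$ are both determined by the data before iteration $i$. Let $E_i$ denote expectation given those data, and define

$$\Delta_i=\|a_{i+1}\|^2_{\Sigma_{i+1}}-\|a_i\|^2_{\Sigma_{i+1}}=-2f\,\xi_i^TR\Sigma_{i+1}a_i+f^2\|R\Sigma_{i+1}^{1/2}\xi_i\|^2$$

where $f=f[e(i)]$. Set $b_i=\|R\Sigma_{i+1}^{1/2}\|$ and $c_i=\mathrm{Tr}(R^2\Sigma_{i+1})$. Then

$$b_i\le\min\Big(\|R\|,\frac1{\bar t-t_{i+1}}\Big),\qquad c_i=\nu K(\bar t-t_{i+1})=N^{-q}k(\bar t-t_{i+1}).$$

Consequently,

$$b_i\le S^{-(q+1)/2},\quad c_i\le S^{-q},\quad\sum b_i^2\le C\|R\|,\quad\sum c_i\le C,\quad\sum b_i\le C'S.\tag{16}$$

Gaussian integration by parts, and the decomposition of $\xi_i$ along $a_i$, give

$$E_i\Delta_i=-2h_G(z_i)\,a_i^TR\Sigma_{i+1}a_i+c_ih_U(z_i)+O(b_i^2).$$

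The change of weighting contributes

$$\|a_i\|^2_{\Sigma_{i+1}}-\|a_i\|^2_{\Sigma_i}=2h_G(z_i)\,a_i^TR\Sigma_{i+1}a_i+O(b_i^2).$$

Moreover, $c_ih_U(z_i)=K(\bar t-t_{i+1})\phi(z_i)(t_{i+1}-t_i)$. Since $K$ is decreasing and $K(0)\le\|R\|$, the sum of these terms differs from the corresponding integral by $O(\|R\|)$. Telescoping yields

$$\|a_n\|_{\Sigma_n}^2=F(\bar t)+\int_0^{t_n}K(\bar t-s)\phi(z(s))\,ds+\sum_{i<n}(\Delta_i-E_i\Delta_i)+O(\|R\|).\tag{17}$$

*3) Ordinary Iterations:* Let $G_i$ be the standard normal component of $\xi_i$ along $R\Sigma_{i+1}a_i$, and let

$$G_i'=\big(\|R\Sigma_{i+1}^{1/2}\xi_i\|-\sqrt{c_i}\big)/b_i .$$

Gaussian concentration gives the conditional bound $\Pr(|G_i'|>1+x)\le2e^{-x^2/2}$. Put

$$V_i=1+g_i^2+v^2(i),\qquad Y_i=V_i+G_i^2+G_i'^2 .$$

By Hölder's inequality, $E_ie^{cY_i}\le C$. We also have

$$|\Delta_i|\le C\big[b_iV_i^{q/2}|G_i|+V_i^q(c_i+b_i^2G_i'^2)\big].\tag{18}$$

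Since $b_i^2\le c_i$, this implies $(E_i\Delta_i^4)^{1/4}\le C(b_i+c_i)$.

Let $\Delta_i^\circ$ equal zero at outliers and $\Delta_i$ otherwise. At an ordinary iteration, $V_i\le2\delta S$ for large $S$. Therefore (16), (18), and $q\ge3$ give

$$S|\Delta_i^\circ|\le C\delta Y_i .$$

Take $\theta=8DS/\eta$, and let $\delta$ be small enough that $E_ie^{2\theta|\Delta_i^\circ|}\le C$. The inequality $e^x\le1+x+x^2e^{|x|}$ and Cauchy–Schwarz then give

$$E_ie^{\pm\theta(\Delta_i^\circ-E_i\Delta_i^\circ)}\le e^{C\theta^2(b_i^2+c_i^2)}.$$

By (16) and $\|R\|\le S^{-2}$, the exponents on the right sum to at most $C'$. The maximal inequality for nonnegative supermartingales shows that all partial sums of $\Delta_i^\circ-E_i\Delta_i^\circ$ lie within $\eta/2$ of zero, except with probability $C'e^{-4DS}$. Furthermore,

$$\sum|E_i\Delta_i-E_i\Delta_i^\circ|\le Ce^{-c\delta S}\sum(b_i+c_i)=o(1).$$

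A union bound makes these estimates valid for all $\bar t$. Another gives $Y_i\le C'S$ for all $i$ and $\bar t$. The total failure probability is below $e^{-DS}$. On the remaining event, $|\Delta_i|\le C'$ and $J_i\le C'$, which completes i).

*4) Outliers:* Let $t\le t_{n^*}$ lie in $[t_n,t_{n+1})$, and take $\bar t=\lceil t\rceil$. By step 3), the sum in (17) equals the sum of $\Delta_i$ over the outliers, to within $\eta/2+o(1)$. If there are none, this sum is empty.

Otherwise, suppose that $N/N_1\to0$, so that $S=N$. Substituting $Y_i\le C'N$ into the definition of $\Delta_i$ gives

$$|\Delta_i-J_ik(\bar t-t_{i+1})|\le C'\big[N^{(q+1)/2}b_i+N^{-1}k(\bar t-t_{i+1})\big].\tag{19}$$

The right side is $o(1)$, because $N^{(q+1)/2}\|R\|=(N/N_1)^{(q+1)/2}$. This handles the at most $m$ outliers in $\mathcal O(t)$.

For an outlier at lag $l>L$, inequality (19), the bound on $b_i$, and $tK(t)\le1$ give $|\Delta_i|\le C'N^q/l$. By sparsity, all such outliers together contribute at most $C'N^{q+1}/L=o(1)$.

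Finally, $\bar t-t_n\le C$. Replacing $\Sigma_n$ by $I$, and $\bar t$ and $t_n$ by $t$, therefore changes the retained terms by at most $C'\|R\|$. This proves (4). ∎

### B. Proof of Lemma 2

Let $z'$ be the value that follows $z$. By (2) and AF,

$$\sqrt{z'}\ge|e|^q\|\mu R\xi\|-\sqrt z .\tag{20}$$

Given $\xi$, the inequality $|e|\ge\sqrt z|g|$ has probability at least $1/2$, by symmetry of the noise. For $z\ge1$, there are two ways to obtain $z'\ge4z$.

First, require $g^2\ge1+4N/\sqrt z$. Given $g$, the vector $\mu R\xi$ is Gaussian, with mean-square norm at least $N^{-q}$. The fourth moment of its norm is at most three times the square of the second. By the Paley–Zygmund inequality, $\|\mu R\xi\|\ge N^{-q/2}/2$ with conditional probability at least $3/16$. Then (20) gives $z'\ge4z$.

Second, let $G$ be the component of $\xi$ along a top eigenvector of $R$, signed so that $E[gG]\ge0$. Put $x^2=2N_1/\sqrt z$. If $|e|\ge x\sqrt z$ and $|G|\ge x$, then (20) again gives $z'\ge4z$. Slepian's inequality yields $\Pr(g\ge x,G\ge x)\ge\Pr(g\ge x)^2$.

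Taking the better of the two routes,

$$\Pr(z'\ge4z)\ge c\,e^{-CS/\sqrt z}.$$

Multiplying these bounds over successive quadruplings proves i).

The second route also shows that

$$\Pr(z'<4z)\le\Pr(|e|<x\sqrt z)+\Pr(|G|<x)\le2x .$$

Since $\mathrm{Tr}(R^2)\le\|R\|\mathrm{Tr}(R)$, we have $N_1\le CS^2$, and so $x\le CSz^{-1/4}$. Summing over the levels $4^jS^8$ gives a total failure probability of $O(1/S)$. This proves ii).

For iii), the event $\|\mu R\xi\|\ge S^{-q/2}/2$ has probability at least $e^{-CS}$. This follows from Paley–Zygmund if $S=N$, and by requiring $|G|\ge\sqrt S$ if $S=N_1$. Given $\xi$, the noise has magnitude at least $2\sqrt S$ and the sign of $g$ with probability at least $e^{-CS}$, because $\gamma>0$. On these two events, (20) gives $z'\ge1$. ∎
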